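# Shared Low-Rank Adaptation for Personalized RLHF without a Sharing Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Reinforcement Learning from Human Feedback (RLHF) often lets users share part of a reward model, such as a factor in Low-Rank Adaptation (LoRA). Existing guarantees assume that a good shared part exists, or carry a bias term that measures its absence. We prove that shared factors exist for every log-concave population of users who can be fitted individually, and that the adapters of a few random users supply them. Suppose that LoRA with weight decay, run separately for each user, has squared error $\varepsilon^2$ relative to the variance of the population. For a linearized reward model, the squared loss and a Gaussian population, freezing both factors of $m$ random users gives relative error at most $\varepsilon^2+\varepsilon/m$ on new users. There is no condition on the features, the dimensions or the covariance of the population. The rate is optimal: in the worst case, no shared factors of the same rank achieve less than $\varepsilon/(2m)$. We also prove a dimension-free bound for all log-concave populations, which covers the Bradley–Terry–Luce loss and smooth nonlinear reward models under a curvature condition. A new user's reward can then be learned by one convex program.

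## 1 Introduction

RLHF aligns a language model with a reward learned from pairwise comparisons. Since people disagree, personalized RLHF learns one reward per user and ties these rewards together through shared parameters.

Liu et al. (2025) do this with LoRA. In their method, P-ShareLoRA, user $i$ receives the update $BW_i$, where $B$ is common to all users. Their bound on the value gap has a bias term given by the tail singular values of the users' stacked parameter updates, and it deteriorates with a condition number of that matrix. The analysis thus applies once a good shared factor is known to exist. It leaves open why one should exist, and the choice of which factor to share is made experimentally.

We ask whether sharing can be derived. *If LoRA works for each user separately, must there be fixed factors that work for everyone?*

The answer is yes, under two conditions. First, both factors must be shared, in the additive form $BW_i+Z_iA$. Second, the population of reward functions must have some convexity, which we express as log-concavity. For example, users may weigh any number of arbitrary criteria with Gaussian weights, or with weights uniform on a convex set. We assume no relation between the adapters of different users.

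The mechanism is as follows. When a user's preferences change slightly, the adapter $BA$ changes by $B\,dA+dB\,A$. If the fitted reward tracks the true reward across the population, these first-order changes must reproduce most of the directions in which users differ. So one adapter carries information about the whole population. Our contributions are as follows.

- **Existence of shared factors.** The factors of $m$ random users give relative error $\varepsilon^2+\varepsilon/m$ for Gaussian populations (Theorem 1). One user already gives error $\varepsilon$. Errors are measured on rewards, under an arbitrary distribution of comparisons.
- **General populations, losses and models.** A dimension-free bound holds for every log-concave population, for the preference log-loss, and for smooth nonlinear rewards (Theorem 2). It yields a value gap bound with no tail or condition number term (Corollary 1).
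- **The price of sharing.** In the setting of Theorem 1, matching the error of separate adapters up to a constant costs a factor $\Theta(1/\varepsilon)$ in rank in the worst case, however the factors are chosen (Theorem 3). Neither of the two conditions above can be dropped (Proposition 1).

## 2 Related Works

**Personalized RLHF.** Zhong et al. (2024) and Park et al. (2024) assume a shared representation with linear heads. Liu et al. (2025) allow approximate sharing at the cost of a bias. Kang (2026) studies the user diversity needed in shared-representation models. Multi-task learning theory likewise assumes a shared subspace and bounds the cost of learning it (Du et al., 2021; Tripuraneni et al., 2021; Cai et al., 2026). We prove that the shared space exists, and find it from a number of users that does not depend on its dimension.

**Low-Rank Adaptation (LoRA).** LoRA is due to Hu et al. (2022). Structure common to many trained adapters has been observed and exploited by Brüel-Gabrielsson et al. (2024) and Sui et al. (2026). We model training with weight decay by a nuclear norm penalty, as do Jang et al. (2024), who work in the linearized regime studied by Malladi et al. (2023).

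**Spaces of low-rank matrices.** The closest classical result is due to Flanders (1962). If $BA$ is a rank factorization of an element of maximal rank in a linear space of real matrices, then every element has the form $BW+ZA$. The noncommutative Khintchine inequalities give quantitative row-plus-column decompositions in Schatten norms (Lust-Piquard and Pisier, 1991; Pisier and Ricard, 2017). Litvak and Tikhomirov (2018) compare adaptive and fixed approximation of Gaussian vectors in orthonormal bases. These results work in parameter space. In our setting adapters are seen only through an arbitrary, possibly singular, feature map, and they depend nonlinearly on the user. We know of no earlier sharing guarantee of this kind.

**Stein's method.** Differentiating a regularized fit and integrating by parts is the standard way to compute degrees of freedom (Stein, 1981). That the derivative lies in the tangent space of the selected model is also known in that context (Vaiter et al., 2017). We combine these ideas with Maurey's averaging argument. For log-concave laws we use the Stein kernel of Fathi (2019), with bounds of Klartag (2014) and of a recent preprint by Letwin (2026).

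## 3 Problem Formulation

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbol $D$ denotes a derivative, $\top$ an adjoint, and $\sigma$ the logistic function.

**Preferences and reward functions.** As in Liu et al. (2025), the set of trajectories is finite, and $J(\pi;r)=\mathbb E_{\tau\sim\pi}r(\tau)$. A comparison is a pair $x=(\tau_0,\tau_1)$ drawn from an arbitrary law $\mu$. Let $\mathcal H=L^2(\mu)$, with norm $\|\cdot\|$.

The *gap function* of a reward $r$ is $x\mapsto r(\tau_0)-r(\tau_1)$. We identify a user with the gap function $f\in\mathcal H$ of their true reward $r^\star$. In the Bradley–Terry–Luce (BTL) model, the user reports $o=1$ with probability $\sigma(f(x))$ and $o=0$ otherwise. A *population* is a law for $f$. It is *log-concave* if it has a log-concave density on its affine hull.

**Private adapters.** The reward model $r_\Theta$ has parameter $\Theta\in\mathbb R^{d_1\times d_2}$. Let $h_\Delta$ be the gap function of $r_{\Theta^{\rm init}+\Delta}$. We call the model *linear* if $h_\Delta$ is affine in $\Delta$. We do not assume that any $h_\Delta$ equals $f$.

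For $\lambda\ge0$ and $\gamma>0$, the *private adapter* $\Delta(f)$ is a stationary point of

$$
\mathbb E_{x\sim\mu}\big[\psi(h_\Delta(x))-\psi'(f(x))\,h_\Delta(x)\big]+\lambda\|\Delta\|_*+\frac\gamma2\|\Delta\|_F^2. \tag{1}
$$

Since $\|\Delta\|_*=\min_{BA=\Delta}\frac12(\|B\|_F^2+\|A\|_F^2)$, this is the objective of LoRA with weight decay and a rank budget that does not bind, plus a ridge term. We consider two losses.

- *Squared loss:* $\psi(t)=t^2/2$.
- *BTL loss:* we assume $|f(x)|\le R$ for all users and put $\kappa=1/\sigma'(R)$. We take $\psi(t)=\log(1+e^t)$ on $[-R,R]$, continued as a $C^2$ function with $\psi''=1/\kappa$ outside. The first term of (1) is the expected negative log-likelihood whenever $|h_\Delta|\le R$.

The fit and its two residuals are

$$
F(f)=h_{\Delta(f)},\qquad \rho(f)=f-F(f),\qquad u(f)=\psi'(f)-\psi'(F(f)).
$$

Stationarity means that $Dh_\Delta^\top u=\lambda G+\gamma\Delta$ for some $G\in\partial\|\Delta\|_*$.

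**Shared factors.** Given a rank factorization $\Delta(f)=BA$, define

$$
\mathcal U(f)=\big\{Dh_{\Delta(f)}[BW+ZA]:\ W,Z\text{ arbitrary}\big\}\subset\mathcal H .
$$

For independent users $f_1,\dots,f_m$, called *anchors*, put $\mathcal U_m=\mathcal U(f_1)+\dots+\mathcal U(f_m)$.

In a linear model, $\mathcal U_m$ is exactly the set of reward changes produced by the adapters $BW+ZA$, where $B$ and $A$ concatenate the anchors' factors. In a nonlinear model, it is a sum of such spaces for the model linearized at each anchor.

## 4 Algorithm Design and Analysis

### 4.1 Algorithm: P-AnchorLoRA for RLHF

Let $\mu_{\rm ref}$ be the trajectory law of a reference policy. Let $\chi(\pi)^2$ be the chi-square divergence of the trajectory law of $\pi$ from $\mu_{\rm ref}$.

> **Algorithm 1: P-AnchorLoRA**
>
> 1. Draw users $f_0,f_1,\dots,f_m$ independently and train their private adapters.
> 2. Freeze the common offset $F(f_0)$ and the space $\mathcal U_m$.
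> 3. Given comparisons $(x_l,o_l)_{l\le N_p}$ from a new user, compute
> $$\hat f=\arg\min_{g\in F(f_0)+\mathcal U_m}\ \mathbb E_{x\sim\mu}\psi(g(x))-\frac1{N_p}\sum_l o_l\,g(x_l).$$
> Let $\hat r$ be a reward with gap function $\hat f$.
> 4. Output the pessimistic policy $\hat\pi\in\arg\max_\pi\, J(\pi;\hat r)-\zeta\chi(\pi)$.

Step 3 is convex even for a nonlinear model, and its expectation involves only unlabeled pairs. We first treat the anchors as trained exactly on (1). Proposition 2 covers anchors with finite data in linear models.

### 4.2 Definitions and Assumptions

**Definition 1 (Private and shared error).** Let $V=\mathbb E\|f-\mathbb Ef\|^2>0$. Define

$$
\varepsilon^2=\frac{\mathbb E\|\rho(f)\|^2}{V},\qquad k=\mathbb E\operatorname{rank}\Delta(f),\qquad \operatorname{Err}(\mathcal U)=\frac{\mathbb E_f\operatorname{dist}^2(f-\mathbb Ef,\mathcal U)}{V}.
$$

Thus $\operatorname{Err}(\mathcal U)$ is the fraction of the variance between users that the subspace $\mathcal U$ misses. The expected total rank of $m$ anchors is $mk$.

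**Assumption 1 (Smoothness).** The reward is $C^2$ in $\Theta$, and $\|\nabla_\Theta^2r_\Theta(\tau)\|_2\le L_2$ for all $\Theta,\tau$.

**Assumption 2 (Curvature).** Either $L_2=0$, or $2L_2\sup_f\|u(f)\|<\gamma$, where the supremum is over the support of the population.

**Remark 1.** Assumption 1 is part of the assumption of Liu et al. (2025). For linear models both assumptions hold automatically, and $\gamma$ may be arbitrarily small. For nonlinear models, Assumption 2 requires the ridge term to dominate the product of curvature and training residual.

### 4.3 Main Results

**Theorem 1 (Gaussian populations).** *Consider a linear model, the squared loss and a Gaussian population. For every $m\ge1$,*

$$
\mathbb E\operatorname{Err}(\mathcal U_m)\le\varepsilon^2+\frac{\varepsilon-\varepsilon^2}{m}.
$$

**Remark 2.** If the error of private adapters is 1% of the variance, the frozen factors of one random user miss at most 10% on average. Those of ten users miss at most 1.9%.

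Since $\operatorname{Err}$ depends only on the covariance, the theorem also applies to any finite list of users. Take as anchors Gaussian combinations of their rewards with the same mean and covariance as the list. Then $\varepsilon$ and $k$ refer to these combined users.

**Theorem 2 (Log-concave populations).** *Suppose Assumptions 1 and 2 hold and the population is log-concave. Let $K=1$ for the squared loss and $K=\kappa/2+\kappa^2R^2/12$ for the BTL loss. For every $m\ge1$,*

$$
\mathbb E\operatorname{Err}(\mathcal U_m)\le \bar e_m:=\max\Big\{4\varepsilon^2,\ \frac{23K\varepsilon}{\sqrt m},\ e^{-m/64}\Big\}.
$$

The bound has no linearization error, although $\mathcal U_m$ is built from linearized models.

**Proof Sketch.** The proofs have three steps.

1. The derivative of the fit with respect to the user lies in $\mathcal U(f)$. So whatever $\mathcal U(f)$ misses appears in the derivative of the residual.
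2. Convexity of the penalty makes the fit monotone. This bounds the square of that derivative by an expression linear in it. Integration by parts then gives a bound of order $\varepsilon V$.
3. For Gaussian populations we average the derivatives of $m$ anchors. For log-concave populations, integration by parts introduces a random matrix weight that is correlated with the anchor's factors. We then add anchors one at a time and show that each removes a definite part of the remaining variance.

The term $\varepsilon/m$ cannot be avoided by a better choice of factors.

**Theorem 3 (Optimality).** *Fix $\varepsilon_0\in(0,1)$, $m\ge1$ and $\eta>0$. There is an instance of the setting of Theorem 1 with $|\varepsilon-\varepsilon_0|\le\eta$ and the following properties.*

1. *For every $B$ with at most $mk$ columns and every $A$ with at most $mk$ rows,*
$$\operatorname{Err}\big(\{Dh[BW+ZA]:W,Z\}\big)\ge\frac{\varepsilon}{2m}.$$
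2. $\mathbb E\operatorname{Err}(\mathcal U_1)\ge\varepsilon-\eta$.

**Remark 3.** Theorem 1 is therefore exactly sharp for one anchor. Among dimension-free bounds, rank $\Theta(k/\varepsilon)$ is necessary and sufficient for shared error $O(\varepsilon^2)$.

**Proposition 1 (Both conditions are needed).** *For each $d\ge2$ there are linear models with $d_1=d_2=d$, squared loss, $k\le2$ and arbitrarily small $\varepsilon$, of each of the following kinds.*

1. *The population is Gaussian. Sharing only one factor of rank $s$, on either side, has $\operatorname{Err}\ge(d-s)/(2d)$. Every shared representation of dimension $s$ with linear heads has $\operatorname{Err}\ge1-s/(2d-2)$.*
2. *The population is not log-concave, and sharing two factors of rank $s$ has $\operatorname{Err}\ge1-2s/d$.*

We next bound the value gap of the learned policy.

**Corollary 1 (Expected value function gap).** *In the setting of Theorem 2, take the BTL loss and $\mu=\mu_{\rm ref}\otimes\mu_{\rm ref}$. For $\delta\in(0,1)$, run Algorithm 1 with*

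$$
\zeta^2=\frac1\delta\Big(2\kappa V\bar e_m+\frac{4\kappa^2\,mk(d_1+d_2)}{N_p}\Big).
$$

*With probability at least $1-\delta$ over the anchors, the new user and that user's comparisons, every policy $\pi$ satisfies*

$$
J(\pi;r^\star)-J(\hat\pi;r^\star)\le2\zeta\chi(\pi).
$$

Finally, consider a linear model $h_\Delta(x)=h_0(x)+\langle X(x),\Delta\rangle$ with $\|X(x)\|_F\le2L_1$, under the BTL loss. The minimizer of (1) depends on the user only through the term $-\langle b,\Delta\rangle$, where $b=\mathbb E_x[\sigma(f(x))X(x)]$.

**Proposition 2 (Anchors with finite data).** *In this model, suppose that the population is log-concave and $\varepsilon>0$. Train each anchor with $b$ replaced by $\frac1n\sum_{l\le n}o_lX(x_l)+\Xi$. Here $\Xi$ has independent $N(0,s^2)$ entries, with $s^2=4\gamma\varepsilon^2V/(\kappa d_1d_2)$. If $n\ge(m+1)^2L_1^2/(s\delta)^2$, then Corollary 1 holds with probability $1-2\delta$, with $2\varepsilon$ in place of $\varepsilon$, and with $k$ the expected rank of the adapter trained on $b+\Xi$.*

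## 5 Conclusion

For log-concave populations, shared LoRA factors need not be assumed. They exist whenever users can be fitted one at a time by low-rank, weight-decayed adapters, and a few random users supply them. The result is one linear parametrization for all users, in which personalization is convex and adapters can be averaged exactly.

This parametrization does not have fewer parameters per user than a private adapter. By Proposition 1, order $d_1+d_2$ parameters per user can be necessary. Two questions remain open: whether the rate $1/m$ holds for all log-concave populations, and how many comparisons an anchor needs in a nonlinear model.

---

# Supplementary Materials

## A Deferred Definitions and Preliminary Lemmas

Write $f=\mathbb Ef+Sz$, where $z\in\mathbb R^q$ is log-concave with mean zero and identity covariance. Then $\|S\|_F^2=V$. Let $\Omega$ be the interior of the support of $z$. We regard $\Delta,F,\rho,u$ as functions on $\Omega$ and put

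$$
M(z)=D\rho(z)=S-DF(z).
$$

If $\Pi$ is the orthogonal projection onto $\mathcal U^\perp$, then $\operatorname{Err}(\mathcal U)=\|\Pi S\|_F^2/V$. Assumptions 1 and 2 are in force throughout Appendices A and B.

**Lemma 1 (Monotonicity).** *There is $c>0$ such that any two users satisfy*

$$
\langle u-u',F-F'\rangle\ge c\|\Delta-\Delta'\|_F^2. \tag{2}
$$

*The maps $\Delta,F,\rho,u$ are Lipschitz.*

*Proof.* By Assumption 1, $|F'-F-Dh_\Delta[\Delta'-\Delta]|\le L_2\|\Delta'-\Delta\|_F^2$ pointwise. Stationarity gives

$$
\langle u,F'-F\rangle\le\langle\lambda G+\gamma\Delta,\Delta'-\Delta\rangle+L_2\|u\|\,\|\Delta'-\Delta\|_F^2 .
$$

Add the same inequality with the users exchanged. Convexity of the nuclear norm gives $\langle G-G',\Delta-\Delta'\rangle\ge0$. This proves (2) with $c=\gamma-2L_2\sup\|u\|$, or with $c=\gamma$ if $L_2=0$.

For both losses there are constants with $0<\alpha\le\psi''\le\beta$. By (2) and the definition of $u$,

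$$
c\|\Delta-\Delta'\|_F^2+\alpha\|F-F'\|^2\le\beta\|f-f'\|\,\|F-F'\|.
$$

So $F$ and $\Delta$ are Lipschitz, and hence so are $\rho$ and $u$. ∎

**Lemma 2 (Tangency).** *For almost every $z$, the range of $S-M(z)$ lies in $\mathcal U(f)$.*

*Proof.* By the theorems of Rademacher and Lebesgue, almost every $z$ is both a point of differentiability of $\Delta$ and a density point of $\{\operatorname{rank}\Delta=s\}$, where $s=\operatorname{rank}\Delta(z)$. Fix such a point. Let $P$ and $Q$ project onto the column and row spaces of $\Delta(z)$, and put

$$
E(v)=(I-P)\,(D\Delta(z)v)\,(I-Q).
$$

Suppose $E(v)\ne0$ for some $v$. For $w$ in a small ball around $v$ and small $t>0$, the $(P,Q)$ block of $\Delta(z+tw)$ is invertible. Its Schur complement is $tE(w)+o(t)$, uniformly in $w$, and so is nonzero. (If $s=0$, the complement is the whole matrix.) The rank therefore exceeds $s$ on a truncated open cone with vertex $z$. This contradicts the density property.

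Hence $E\equiv0$. Every $H=D\Delta(z)v$ thus equals $PH+(I-P)HQ$, which has the form $BW+ZA$. The chain rule gives $DF(z)v\in\mathcal U(f)$. ∎

Call a log-concave law *regular* if $\Omega$ is bounded and the density on $\Omega$ is $e^{-\Phi}$, with $\Phi$ smooth and convex on a neighborhood of $\overline\Omega$.

**Lemma 3 (Stein kernel; known).** *If $z$ is regular, centered and has identity covariance, there is a bounded measurable field $\Gamma(z)$ of positive semidefinite matrices with the following properties.*

1. *$\mathbb E\langle z,\phi(z)\rangle=\mathbb E\operatorname{tr}(D\phi(z)\Gamma(z))$ for every Lipschitz $\phi:\Omega\to\mathbb R^q$. In particular, $\mathbb E\Gamma=I$.*
2. *$\mathbb E\operatorname{tr}(C\Gamma C\Gamma)\le2\operatorname{tr}C^2$ for every fixed symmetric $C$.*
3. *$a^\top\Gamma a\le2\sup_{y\in\Omega}\langle a,y\rangle^2$ for every $a\in\mathbb R^q$.*

Here $\Gamma=\nabla^2\varphi\circ(\nabla\varphi)^{-1}$, where $\varphi$ is the convex function whose gradient pushes $e^{-\varphi}dy$ to the law of $z$.

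Part 1 is due to Fathi (2019) for smooth $\phi$. It extends to Lipschitz $\phi$ by mollification, since $\Gamma$ is bounded and $z$ has a density. Part 2 is Theorem 2.5 of Letwin (2026). Theorem 1 of Klartag (2014) states that $\operatorname{tr}\Gamma\le2\sup_\Omega|y|^2$ for every centered regular law. Apply it to $Tz$ with $T$ invertible, whose kernel is $T\Gamma T^\top$. Letting $T\to e_1a^\top$ gives part 3.

For Gaussian $z$, part 1 holds with $\Gamma=I$. This is Stein's identity.

**Lemma 4 (Energy bound).** *For a regular population with $\varepsilon\le1$,*

$$
\mathbb E\|M\Gamma^{1/2}\|_F^2\le K\varepsilon V.
$$

*For a Gaussian population and the squared loss, this holds with $\Gamma=I$ for all $\varepsilon$.*

*Proof.* Differentiating (2) gives, for almost every $z$ and all $v$,

$$
\langle Du\,v,Mv\rangle\le\langle Du\,v,Sv\rangle. \tag{3}
$$

Lemma 3(1) with $\phi=S^\top u$ gives

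$$
\mathbb E\operatorname{tr}(S^\top Du\,\Gamma)=\mathbb E\langle Sz,u\rangle\le\sqrt{V\,\mathbb E\|u\|^2}. \tag{4}
$$

For the squared loss, $u=\rho$ and $Du=M$. Sum (3) over the columns $v$ of $\Gamma^{1/2}$ and apply (4).

For the BTL loss, $1/\kappa\le\psi''\le1/4$, and $\psi''$ is $\frac1{10}$-Lipschitz. We have

$$
Du\,v=\psi''(F)\,Mv+w\,Sv,\qquad w=\psi''(f)-\psi''(F),\qquad |w|\le|\rho|/10,
$$

with pointwise products. The left side of (3) is therefore at least

$$
\frac{\|Mv\|^2}\kappa-\|w\,Sv\|\,\|Mv\|\ \ge\ \frac{\|Mv\|^2}{2\kappa}-\frac\kappa2\|w\,Sv\|^2 .
$$

Write $(Sv)(x)=\langle a_x,v\rangle$. On $\Omega$ we have $|\langle a_x,z\rangle|\le2R$, so Lemma 3(3) gives $a_x^\top\Gamma a_x\le8R^2$. Summing over the columns of $\Gamma^{1/2}$ yields

$$
\|M\Gamma^{1/2}\|_F^2\le2\kappa\operatorname{tr}(S^\top Du\,\Gamma)+0.08\,\kappa^2R^2\|\rho\|^2 .
$$

Take expectations, and use (4), $\|u\|\le\|\rho\|/4$ and $\varepsilon^2\le\varepsilon$. ∎

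## B Existence of Shared Factors

### B.1 Proof of Theorem 1

Let $\Pi$ project onto $\mathcal U_m^\perp$, and let $M_j=M(z_j)$ for anchor $j$. By Lemma 2, almost surely $\Pi S=\Pi M_j$ for every $j$. Hence $\Pi S=\Pi\cdot\frac1m\sum_jM_j$. By independence,

$$
\mathbb E\|\Pi S\|_F^2\le\mathbb E\Big\|\frac1m\sum_jM_j\Big\|_F^2=\Big(1-\frac1m\Big)\|\mathbb EM\|_F^2+\frac1m\,\mathbb E\|M\|_F^2 .
$$

Stein's identity gives $\mathbb EM=\mathbb E[\rho z^\top]$. The coordinates of $z$ are orthonormal random variables, so Bessel's inequality gives $\|\mathbb EM\|_F^2\le\mathbb E\|\rho\|^2=\varepsilon^2V$. Lemma 4 gives $\mathbb E\|M\|_F^2\le\varepsilon V$. Dividing by $V$ proves the theorem. ∎

### B.2 Proof of Theorem 2

First let the population be regular. We may assume $\varepsilon\le1$, since otherwise the bound is trivial. Let $\Pi_j$ project onto $\mathcal U_j^\perp$ and put $e_j=\mathbb E\|\Pi_jS\|_F^2/V$. Then $1=e_0\ge e_1\ge\cdots$.

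**Step 1: the effect of one anchor.** Let $z$ belong to anchor $j+1$, so that it is independent of $\Pi_j$. Evaluate $M$, $\rho$ and $\Gamma$ at $z$. The difference $N=\Pi_j-\Pi_{j+1}$ is an orthogonal projection. Define

$$
C=S^\top\Pi_jS,\qquad Y=S^\top NS,\qquad g=\mathbb E\operatorname{tr}(Y\Gamma)/V.
$$

Then $0\preceq Y\preceq C$ and $\mathbb E\operatorname{tr}Y=(e_j-e_{j+1})V$.

Lemma 2 gives $\Pi_{j+1}M=\Pi_{j+1}S$, and hence

$$
S^\top\Pi_jM=C-Y+S^\top NM .
$$

Apply Lemma 3(1) to $\phi=S^\top\Pi_j\rho$, conditionally on $\Pi_j$. This gives

$$
\mathbb E\operatorname{tr}\big[(C-Y+S^\top NM)\Gamma\big]=\mathbb E\langle\Pi_jSz,\rho\rangle\le\varepsilon\sqrt{e_j}\,V .
$$

By independence, $\mathbb E\operatorname{tr}(C\Gamma)=e_jV$. By Cauchy–Schwarz and Lemma 4,

$$
\big|\mathbb E\operatorname{tr}(S^\top NM\Gamma)\big|\le\big(\mathbb E\|NS\Gamma^{1/2}\|_F^2\ \mathbb E\|M\Gamma^{1/2}\|_F^2\big)^{1/2}\le\sqrt{gK\varepsilon}\,V .
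$$

Therefore

$$
e_j-\varepsilon\sqrt{e_j}\le g+\sqrt{gK\varepsilon}. \tag{5}
$$

**Step 2: removing the weight.** Since $0\preceq Y\preceq C$, we can write $Y=C^{1/2}TC^{1/2}$ with $0\preceq T\preceq I$. Then

$$
\operatorname{tr}(Y\Gamma)=\big\langle C^{1/4}TC^{1/4},\ C^{1/4}\Gamma C^{1/4}\big\rangle .
$$

The first matrix has squared Frobenius norm $\operatorname{tr}(YT)\le\operatorname{tr}Y$. The second has squared Frobenius norm $\operatorname{tr}(C^{1/2}\Gamma C^{1/2}\Gamma)$. As $C$ is independent of $z$, Lemma 3(2) bounds the expectation of the latter by $2e_jV$. Cauchy–Schwarz now gives

$$
g^2\le2e_j\,(e_j-e_{j+1}). \tag{6}
$$

**Step 3: the recursion.** Suppose $e_m>4\varepsilon^2$. For every $j<m$, the left side of (5) is then at least $e_j/2$. So either $g\ge e_j/4$ or $gK\varepsilon\ge e_j^2/16$. By (6), these cases give respectively

$$
e_{j+1}\le\frac{31}{32}\,e_j\qquad\text{or}\qquad e_{j+1}\le e_j\Big(1-\frac{e_j^2}{512K^2\varepsilon^2}\Big).
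$$

If the first case occurs at least $m/2$ times, then $e_m\le e^{-m/64}$. Otherwise the second occurs at least $m/2$ times. Each occurrence increases $e_j^{-2}$ by at least $1/(256K^2\varepsilon^2)$, so $e_m\le K\varepsilon\sqrt{512/m}\le23K\varepsilon/\sqrt m$.

**Step 4: general log-concave laws.** Let the density be $e^{-\Phi}$ on $\Omega$. Choose bounded open convex sets $\Omega_l\uparrow\Omega$ with $\overline{\Omega_l}\subset\Omega$. Choose mollifications $\Phi_l$ of $\Phi$ with $\sup_{\Omega_l}|\Phi_l-\Phi|\le1/l$.

The laws proportional to $e^{-\Phi_l}1_{\Omega_l}$ are regular and inherit Assumption 2. After an affine change of $z$, Steps 1–3 apply to each of them. Their densities relative to the original law are uniformly bounded and tend to one pointwise. By dominated convergence, their covariances and their values of $\varepsilon$ and $\mathbb E\operatorname{Err}(\mathcal U_m)$ converge to those of the original law. The bound passes to the limit. ∎

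## C Deferred Proofs in Section 4.3

Any linear map from matrices to a Euclidean space of dimension $\ell$ can be realized as a linear reward model. Indeed, compare two independent uniform draws from $\ell+1$ trajectories. The gap functions form a Euclidean space of dimension $\ell$, which we identify isometrically with the given one. We use this in C.1 and C.2.

### C.1 Proof of Theorem 3

**Step 1: the instance.** Let $\xi$ be standard normal. Fix a large $t$ and set

$$
p=\Pr(|\xi|>t),\qquad\lambda=\varepsilon_0t,\qquad a=\frac{p\,\varepsilon_0}{1-\varepsilon_0}.
$$

For large $q$, put $d=d_1=d_2=2^q$, $a_q=a(1-1/q)$ and $\gamma=da/q$. Index rows and columns by $s\in\{\pm1\}^q$, and let $\mathbb E_s$ denote the uniform average.

Write $\Delta=\operatorname{diag}(b)/d+\Delta^{\rm off}$, where $\Delta^{\rm off}$ has zero diagonal. For a large $\beta$, define

$$
h_\Delta=\big(\mathbb E_s[b_ss],\ \sqrt{a_q}\,b,\ \beta\Delta^{\rm off}\big)\in\mathbb R^q\oplus L^2(\{\pm1\}^q)\oplus\mathbb R^{d\times d}.
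$$

Users are $f=(y,0,0)$ with $y\sim N(0,I_q/q)$, so $V=1$.

**Step 2: the private adapters.** Deleting $\Delta^{\rm off}$ does not increase the nuclear norm. So $\Delta(f)$ is diagonal and does not depend on $\beta$, and $b$ minimizes

$$
\tfrac12\big|y-\mathbb E_s[b_ss]\big|^2+\tfrac a2\,\mathbb E_sb_s^2+\lambda\,\mathbb E_s|b_s| .
$$

Let $\vartheta(v)=\operatorname{sign}(v)(|v|-\lambda)_+$ and $w=y-\mathbb E_s[b_ss]$. The optimality conditions are

$$
b_s=\vartheta(\langle s,w\rangle)/a,\qquad w+\Psi(w)/a=y,\qquad\text{where }\Psi(v)=\mathbb E_s[\vartheta(\langle s,v\rangle)s].
$$

Averaging over $s_i$ first shows that

$$
\Psi(v)_i=v_i\Pr\Big(\Big|\sum_{j\ne i}s_jv_j+\theta v_i\Big|>\lambda\Big),
$$

with $\theta$ independent and uniform on $[-1,1]$.

Let $q\to\infty$. In probability, $|y|\to1$ and $\max_i|y_i|\to0$. By the Berry–Esseen theorem, the probabilities above at $v=\varepsilon_0y$ tend to $p$, uniformly in $i$. Since $\varepsilon_0(1+p/a)=1$, we get

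$$
\big|\varepsilon_0y+\Psi(\varepsilon_0y)/a-y\big|\to0 .
$$

The map $\Psi$ is the gradient of a convex function, so $v\mapsto v+\Psi(v)/a$ does not decrease distances. Hence $|w-\varepsilon_0y|\to0$ in probability.

The law of $\langle s,w\rangle$ therefore approaches $N(0,\varepsilon_0^2)$, together with its second moment. In probability,

$$
\frac{\operatorname{rank}\Delta(f)}d\to p,\qquad
\|\rho\|^2=|w|^2+a_q\mathbb E_sb_s^2\to\varepsilon_0^2+\varepsilon_0(1-\varepsilon_0)\,\mathbb E\big[(|\xi|-t)^2\,\big|\,|\xi|>t\big].
$$

Comparing the objective with its value at $\Delta=0$ gives $\|\rho\|\le|y|$. So both limits also hold in expectation. The conditional expectation is at most $2/t^2$. Thus $k/d\to p$, and $\varepsilon$ is arbitrarily close to $\varepsilon_0$ when $t$ and then $q$ are large.

**Step 3: fixed coordinates.** Suppose $b$ must be supported on a fixed set $\mathcal I$. Put $C=\mathbb E_s[1_{\mathcal I}(s)\,ss^\top]$, whose trace is $q|\mathcal I|/d$. The ridge regression formula and Jensen's inequality give

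$$
\mathbb E_y\min_b\Big(\big|y-\mathbb E_s[b_ss]\big|^2+a_q\mathbb E_sb_s^2\Big)=\frac1q\operatorname{tr}\Big(I+\frac C{a_q}\Big)^{-1}\ge\frac1{1+|\mathcal I|/(da_q)}. \tag{7}
$$

For one anchor, the diagonal of $BW+ZA$ is supported on the support of that anchor's adapter. By (7) and Jensen's inequality,

$$
\mathbb E\operatorname{Err}(\mathcal U_1)\ge\frac1{1+k/(da_q)}\to\varepsilon_0 .
$$

This proves part 2.

**Step 4: arbitrary factors.** Fix $t$ and $q$, and let $\beta\to\infty$ along a sequence. For each $\beta$, choose admissible $B,A$ whose error is within $1/\beta$ of the infimum.

The map $\Delta\mapsto h_\Delta$ is linear and injective. So the best approximation to $f$ is $h_{H_\beta(y)}$ for a linear map $H_\beta$, and $\operatorname{rank}H_\beta(y)\le2mk$ for all $y$. Since the error is at most one, the diagonal part of $H_\beta$ is bounded and its off-diagonal part is $O(1/\beta)$.

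Every limit point $H$ is thus a linear map into diagonal matrices of rank at most $2mk$. For generic $y$, every diagonal entry that is not identically zero is nonzero. Hence $H$ is supported on one fixed set of at most $2mk$ indices.

By (7), the lower limit of the optimal error as $\beta\to\infty$ is at least $1/(1+2mk/(da_q))$. As $q\to\infty$, this tends to

$$
\frac{\varepsilon_0}{\varepsilon_0+2m(1-\varepsilon_0)}>\frac{\varepsilon_0}{2m}.
$$

The inequality is strict, so taking $t$, then $q$, then $\beta$ large proves part 1. ∎

### C.2 Proof of Proposition 1

Take $h_\Delta=\Delta$ with the Frobenius norm. Then $\Delta(f)$ is obtained by soft-thresholding the singular values of $f$ and dividing by $1+\gamma$. So $\operatorname{rank}\Delta(f)\le\operatorname{rank}f$, and $\varepsilon\to0$ as $\lambda,\gamma\to0$.

For part 1, let $f=e_1w^\top+ve_1^\top$, where $v,w$ are independent standard Gaussian vectors in $e_1^\perp$. Then $V=2d-2$ and $\mathbb Eff^\top=\mathbb Ef^\top f\succeq I$. A fixed column space or row space of dimension $s$ therefore leaves squared error at least $d-s$. The covariance of $f$ is the identity on a space of dimension $2d-2$, which gives the second claim.

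For part 2, let $f=vw^\top$, with $v,w$ independent standard Gaussian vectors in $\mathbb R^d$. Its covariance is the identity on $\mathbb R^{d\times d}$. The space $\{BW+ZA\}$ has dimension at most $2sd$. ∎

### C.3 Proof of Corollary 1

Let $g^\circ$ be the projection of the new user $f$ onto $F(f_0)+\mathcal U_m$. We have $f-F(f_0)=(f-f_0)+\rho(f_0)$, and $f$, $f_0$, $\mathcal U_m$ are independent. By Minkowski's inequality, Theorem 2 and $4\varepsilon^2\le\bar e_m$,

$$
\mathbb E\|f-g^\circ\|^2\le V\big(\sqrt{2\bar e_m}+\varepsilon\big)^2\le4V\bar e_m .
$$

Let $\mathcal L(g)=\mathbb E_x[\psi(g)-\sigma(f)g]$. Since $\psi'(f)=\sigma(f)$ and $1/\kappa\le\psi''\le1/4$,

$$
\frac{\|g-f\|^2}{2\kappa}\le\mathcal L(g)-\mathcal L(f)\le\frac{\|g-f\|^2}8 .
$$

Up to a constant, the objective in step 3 of Algorithm 1 is $\mathcal L(g)-\langle\xi,g\rangle$ with $\xi\in\mathcal U_m$. In an orthonormal basis $(\phi_i)$ of $\mathcal U_m$, the coordinates of $\xi$ are the centered sample means of $o\,\phi_i(x)$. Each has variance at most $1/N_p$. Hence $\mathbb E\|\xi\|^2\le mk(d_1+d_2)/N_p$.

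Compare the objective at $\hat f$ and at $g^\circ$. Since $\|\hat f-g^\circ\|\le\|\hat f-f\|$,

$$
\frac{\|\hat f-f\|^2}{2\kappa}\le\frac{\|g^\circ-f\|^2}8+\|\xi\|\,\|\hat f-f\| .
$$

It follows that $\|\hat f-f\|^2\le\frac\kappa2\|g^\circ-f\|^2+4\kappa^2\|\xi\|^2$. By Markov's inequality, $\|\hat f-f\|\le\zeta$ with probability at least $1-\delta$.

On this event, $\operatorname{Var}_{\mu_{\rm ref}}(\hat r-r^\star)=\|\hat f-f\|^2/2\le\zeta^2$. Put $c=\mathbb E_{\mu_{\rm ref}}(\hat r-r^\star)$. Cauchy–Schwarz gives $|J(\pi;\hat r)-J(\pi;r^\star)-c|\le\zeta\chi(\pi)$ for every $\pi$. Therefore

$$
J(\hat\pi;r^\star)+c\ \ge\ J(\hat\pi;\hat r)-\zeta\chi(\hat\pi)\ \ge\ J(\pi;\hat r)-\zeta\chi(\pi)\ \ge\ J(\pi;r^\star)+c-2\zeta\chi(\pi).\qquad∎
$$

### C.4 Proof of Proposition 2

First suppose that the anchors are trained on $b+\Xi$, giving $\Delta_\Xi$ and $F_\Xi$. Subtract the two stationarity conditions and pair the result with $\Delta_\Xi-\Delta$:

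$$
\frac{\|F_\Xi-F\|^2}\kappa+\gamma\|\Delta_\Xi-\Delta\|_F^2\le\|\Xi\|_F\|\Delta_\Xi-\Delta\|_F\le\gamma\|\Delta_\Xi-\Delta\|_F^2+\frac{\|\Xi\|_F^2}{4\gamma}.
$$

Thus $\mathbb E\|F_\Xi-F\|^2\le\varepsilon^2V$, and so $\mathbb E\|f-F_\Xi\|^2\le(2\varepsilon)^2V$.

For fixed $\Xi$, the added linear term cancels in the proof of Lemma 1, so Lemmas 1 and 2 hold. Each anchor's $\Xi$ is independent of its $z$, so Lemma 3 applies conditionally on $\Xi$. The proofs of Lemma 4, Theorem 2 and Corollary 1 then hold with expectations also taken over $\Xi$, and with $2\varepsilon$ in place of $\varepsilon$.

Now let $\hat b=\frac1n\sum_lo_lX(x_l)$, so that $\mathbb E\|\hat b-b\|_F\le2L_1/\sqrt n$. Given $b$ and $\hat b$, the laws of $b+\Xi$ and $\hat b+\Xi$ are within total variation distance $\|\hat b-b\|_F/(2s)$. The two procedures can therefore be coupled so that all $m+1$ adapters agree, except with probability at most $(m+1)L_1/(s\sqrt n)\le\delta$. ∎
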